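# A Direct Proof of Tanino's Sensitivity Theorem in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanino proved that the minimal points of the contingent derivative of a feasible set map belong to the contingent derivative of its perturbation map, provided that the feasible set map is minicomplete and upper locally Lipschitz and the reference point is properly minimal. We derive this theorem from the definitions, under the same hypotheses, by one distance estimate. No epigraphs or auxiliary derivatives are needed. The same method gives his Lagrange multiplier formula for smooth programs with a bounded relaxed feasible set, when the reference solution minimizes the Lagrangian over that set.

**Key Words.** Multiobjective optimization, contingent derivatives, perturbation maps, proper minimality, Lagrange multipliers.

## 1. Introduction

When a multiobjective problem depends on a parameter $u$, so do its set $Y(u)$ of feasible objective values and the set $W(u)$ of minimal points of $Y(u)$. The data describe $Y$, whereas the object of interest is $W$. One would therefore like to obtain first-order information on $W$ from the derivative of $Y$.

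The basic result is the inclusion $\operatorname{Min}_P DY\subset DW$ between contingent derivatives. Tanino (Ref. 1, Theorem 3.2) established it under minicompleteness, an upper Lipschitz condition, and proper minimality, and singled it out as the essential result of his paper. His proof passes through the derivatives of the epigraphical maps $Y+P$ and $W+P$, where $P$ is the ordering cone. The closest later work is that of Shi (Ref. 2), who introduced an additional derivative, weakened the hypotheses, and obtained $\operatorname{Min}_P DY=\operatorname{Min}_P DW$. To reach Tanino's theorem by that route, one must prove Shi's theorem and also check that Tanino's hypotheses imply Shi's. Other notions of minimality are treated by Kuk, Tanino, and Tanaka (Ref. 3). For other derivatives, see Bednarczuk and Song (Ref. 4), Lee and Huy (Ref. 5), Luc, Soleimani-damaneh, and Zamani (Ref. 6), and Bao and Cao (Ref. 7).

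The proof below moves each point of a feasible sequence down to a minimal point and bounds the displacement explicitly. Its ingredients have precedents. That proper minimality and the Lipschitz condition control displacements along $P$ is Tanino's idea, used in an argument by contradiction in Proposition 2.2 of Ref. 1. Inequality (6) below is a form of the known fact that, in finite dimensions, proper efficiency in the sense of Benson (Ref. 8) implies super efficiency in the sense of Borwein and Zhuang (Ref. 9). Passing to a dominating minimal point is a standard device in stability theory. Our contribution is to combine these ingredients so that all the intermediate results become unnecessary. No result from the literature is used in the proofs.

Section 2 recalls the definitions. Section 3 proves the theorem and compares the argument with the original one. Section 4, which is not needed for the main theorem, applies the method to Lagrange multipliers.

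## 2. Contingent Derivatives and Minimal Points

Let $U$ be a Banach space, $P\subset R^p$ a nonempty pointed closed convex cone, and $B$ the closed unit ball of $R^p$. Let $F$ be a set-valued map from $U$ to $R^p$.

**Definition 2.1.** (*Aubin and Ekeland, Ref. 10*). Let $\hat y\in F(\hat u)$. The value $DF(\hat u,\hat y)(u)$ of the contingent derivative consists of those $y$ for which there are positive numbers $h_k\to0$ and vectors $u^k\to u$, $y^k\to y$ with

$$\hat y+h_ky^k\in F(\hat u+h_ku^k),\qquad\text{for all }k.$$

**Definition 2.2.** (*Ref. 10*). We call $F$ upper locally Lipschitz at $\hat u$ if, for some $M>0$,

$$F(v)\subset F(\hat u)+M\|v-\hat u\|B,\qquad\text{for all }v\text{ near }\hat u.\tag{1}$$

**Definition 2.3.** A point $\hat y$ of a set $S\subset R^p$ is $P$-minimal, written $\hat y\in\operatorname{Min}_PS$, if $(S-\hat y)\cap(-P)=\{0\}$. It is properly $P$-minimal if

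$$\Big[\operatorname{cl}\bigcup_{\alpha>0}\alpha(S-\hat y)\Big]\cap(-P)=\{0\}.\tag{2}$$

## 3. Contingent Derivative of the Perturbation Map

Let $Y$ be a set-valued map from $U$ to $R^p$. Its perturbation map is $W(u)=\operatorname{Min}_PY(u)$. Fix $\hat u\in U$ and $\hat y\in W(\hat u)$, and abbreviate $DY(\hat u,\hat y)(u)$ and $DW(\hat u,\hat y)(u)$ to $DY(u)$ and $DW(u)$. Since the graph of $W$ lies in that of $Y$, we have $DW(u)\subset DY(u)$.

**Definition 3.1.** (*Tanino, Ref. 1*). The map $Y$ is $P$-minicomplete near $\hat u$ if

$$Y(v)\subset W(v)+P,\qquad\text{for all }v\text{ near }\hat u.\tag{3}$$

Inclusion (5) in the next statement is Theorem 3.2 of Ref. 1.

**Theorem 3.1.** Assume that:

(i) $Y$ is $P$-minicomplete near $\hat u$;

(ii) $Y$ is upper locally Lipschitz at $\hat u$;

(iii) $\hat y$ is a properly $P$-minimal point of $Y(\hat u)$.

Then, for every $u\in U$,

$$DY(u)\subset DW(u)+P,\tag{4}$$

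$$\operatorname{Min}_PDY(u)\subset DW(u).\tag{5}$$

**Proof.** Translate so that $\hat u=0$ and $\hat y=0$, and let $K$ be the closed cone $\operatorname{cl}\bigcup_{\alpha>0}\alpha Y(0)$. The function $d\mapsto\operatorname{dist}(-d,K)$ is continuous and positively homogeneous. By (iii), it is positive on the compact set $\{d\in P\mid\|d\|=1\}$. Hence, for some $c>0$,

$$c\|d\|\le\operatorname{dist}(-d,K),\qquad\text{for all }d\in P.\tag{6}$$

Let $y\in DY(u)$, with $h_ky^k\in Y(h_ku^k)$ as in Definition 2.1. For large $k$, (i) and (ii) give $d^k\in P$ such that

$$h_k(y^k-d^k)\in W(h_ku^k)\subset Y(h_ku^k)\subset Y(0)+Mh_k\|u^k\|B.\tag{7}$$

Division by $h_k$ shows that $y^k-d^k\in K+M\|u^k\|B$, and so

$$c\|d^k\|\le\operatorname{dist}(-d^k,K)\le\|y^k\|+M\|u^k\|.\tag{8}$$

Thus $\{d^k\}$ is bounded, and a subsequence converges to some $d\in P$. By (7), $y-d\in DW(u)$, which proves (4). If $y$ is $P$-minimal in $DY(u)$, then $y-d\in DW(u)\subset DY(u)$ gives $d=0$, which proves (5). □

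Under the same hypotheses, Shi's equality follows at once.

**Corollary 3.1.** If (i)–(iii) hold, then $\operatorname{Min}_PDY(u)=\operatorname{Min}_PDW(u)$ for every $u\in U$.

**Proof.** A minimal point of $DY(u)$ lies in the subset $DW(u)$ by (5), and is therefore minimal there. Conversely, let $w\in\operatorname{Min}_PDW(u)$, and let $w-d\in DY(u)$ with $d\in P$. By (4), $w-d-d'\in DW(u)$ for some $d'\in P$. Since $d+d'\in P$, minimality gives $d+d'=0$. As $P$ is pointed, $d=0$. □

**Remark 3.1.** The proof of Theorem 3.1 uses neither the convexity nor the pointedness of $P$. It remains valid with any normed space in place of $R^p$, provided that $\{d\in P\mid\|d\|=1\}$ is compact. This holds if $P$ has a compact base.

**Remark 3.2.** The proof in Ref. 1 establishes the chain

$$\operatorname{Min}_PDY(u)=\operatorname{Min}_PD(Y+P)(u)=\operatorname{Min}_PD(W+P)(u)\subset DW(u).$$

The first link rests on Propositions 2.1 and 2.2 and Corollaries 2.1 and 2.2 of that paper. The second comes from minicompleteness. The third is Theorem 2.1 there, proved by truncating displacements. The first and third links each require their own sequential argument by contradiction. Here, (6)–(8) replace the whole chain.

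The reason for the saving is as follows. Tanino's Proposition 2.2 cannot be applied to $W$, because $W$ need not inherit the upper Lipschitz property from $Y$. However, $W$ trivially inherits the inclusion

$$Y(v)\subset\hat y+K+M\|v-\hat u\|B,$$

and (8) needs nothing more. The next example shows that the distinction is real.

**Example 3.1.** ($W$ is not upper locally Lipschitz.) Take $U=R$, $P=R^2_+$, $\hat u=0$, $\hat y=(0,0)$, and

$$Y(u)=\{(0,0),\,(-|u|,1)\}.$$

Conditions (i)–(iii) hold, with $K=\{0\}\times R_+$ and $c=M=1$. Yet $W(0)=\{(0,0)\}$, while $(-|u|,1)\in W(u)$ for every $u\ne0$.

## 4. Lagrange Multipliers in Multiobjective Programming

Let $f:R^n\to R^p$ and $g:R^n\to R^m$ be continuously differentiable. For $u\in R^m$, put

$$X(u)=\{x\mid g(x)\le u\},\qquad Y(u)=f(X(u)),$$

where vector inequalities are componentwise. Take $\hat u=0$, $\hat x\in X(0)$, $\hat y=f(\hat x)$, and $J=\{j\mid g_j(\hat x)=0\}$. We call $(\mu,\lambda)\in R^p\times R^m$ a multiplier vector at $\hat x$ if, with $L=\langle\mu,f\rangle+\langle\lambda,g\rangle$,

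$$\nabla L(\hat x)=0,\qquad\lambda\ge0,\qquad\lambda_j=0\ \text{ for }j\notin J,\tag{9}$$

$$\langle\mu,d\rangle>0,\qquad\text{for all }d\in P\setminus\{0\}.\tag{10}$$

In the following proof, $\langle\mu,d\rangle$ takes the place of $\operatorname{dist}(-d,K)$.

**Theorem 4.1.** Let $X(\bar u)$ be bounded for some $\bar u>0$. Let $(\mu,\lambda)$ be a multiplier vector at $\hat x$, and assume that $\hat x$ minimizes $L$ over $X(\bar u)$; this is automatic if $L$ is convex. Then $\hat y\in W(0)$. Moreover, if $u\in R^m$ and $x\in R^n$ satisfy

$$\langle\nabla g_j(\hat x),x\rangle\le u_j\quad\text{for }j\in J,\qquad\text{with equality when }\lambda_j>0,\tag{11}$$

then the vector $y=\nabla f(\hat x)x$ satisfies

$$y\in DW(u),\qquad\langle\mu,y\rangle+\langle\lambda,u\rangle=0.\tag{12}$$

**Proof.** Let $v\le\bar u$ and $z=f(\xi)$ with $\xi\in X(v)$. Since $\lambda\ge0$ and $\langle\lambda,g(\hat x)\rangle=0$,

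$$\langle\mu,z-\hat y\rangle+\langle\lambda,v\rangle\ge L(\xi)-L(\hat x)\ge0.\tag{13}$$

Taking $v=0$ and using (10), we get $\hat y\in W(0)$. The equation in (12) follows from (9) and (11).

Put $h_k=1/k$, $\xi^k=\hat x+h_kx$, and

$$y^k=(f(\xi^k)-\hat y)/h_k,\qquad u^k_j=\max\{u_j,\ g_j(\xi^k)/h_k\}.$$

Then $y^k\to y$ and $\xi^k\in X(h_ku^k)$. The quotient $g_j(\xi^k)/h_k$ tends to $\langle\nabla g_j(\hat x),x\rangle\le u_j$ if $j\in J$, and to $-\infty$ otherwise. Hence $u^k\to u$.

For large $k$, we have $h_ku^k\le\bar u$, so the set $Y(h_ku^k)\cap(f(\xi^k)-P)$ is nonempty and compact. A minimizer of $\langle\mu,\cdot\rangle$ over this set belongs to $W(h_ku^k)$, by (10) and $P+P\subset P$. Write it as $\hat y+h_k(y^k-d^k)$, with $d^k\in P$. By (10) and compactness, there is $c>0$ such that $c\|d\|\le\langle\mu,d\rangle$ on $P$. Now (13) gives

$$c\|d^k\|\le\langle\mu,d^k\rangle\le\langle\mu,y^k\rangle+\langle\lambda,u^k\rangle\to0.$$

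Therefore $y^k-d^k\to y$, and $y\in DW(u)$. □

**Remark 4.1.** Theorem 5.1 of Ref. 1 asserts (12) for a multiplier vector under Assumption 5.1 of that paper. Part (i) of that assumption is the boundedness of $X(\bar u)$. Part (v) says that (9) has only the solution $(\mu,\lambda)=0$. Then $L\equiv0$, so Theorem 4.1 contains that result. In fact, by (10), part (v) is compatible with the existence of a multiplier vector only when $P=\{0\}$. This does not affect Tanino's Theorem 3.2.

Theorem 4.1 is not degenerate in this way. For instance, it applies to $P=R_+^2$, $f(x)=x$, and $g(x)=x_1^2+x_2^2-2$, with $\hat x=(-1,-1)$, $\mu=(2,2)$, and $\lambda=1$.

The minimization hypothesis cannot simply be omitted, as the following adaptation of an example of Gauvin and Tolle (Ref. 11) shows.

**Example 4.1.** ($\hat x$ does not minimize $L$.) Take $P=R_+$, $\hat x=(0,0)$, and

$$f(x)=-x_2,\qquad g(x)=(x_2+x_1^2,\ x_2-x_1^2,\ x_1^2+x_2^2-1).$$

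Then $\mu=1$ and $\lambda=(0,1,0)$ form a multiplier vector, and $L(x)=-x_1^2$. For small $v$ with $v_1\ge v_2$, adding the first two constraints gives $2x_2\le v_1+v_2$, and equality is attained with $x_1^2=(v_1-v_2)/2$. Thus $W(v)=\{-(v_1+v_2)/2\}$. For $u=(1,0,0)$, the vector $x=0$ satisfies (11), but

$$\nabla f(\hat x)x=0\notin\{-1/2\}=DW(u).$$

## 5. Conclusions

Tanino's theorem reduces to the estimate (8), in whose derivation each hypothesis is used once. Minicompleteness supplies the displacement to a minimal point. The Lipschitz condition keeps the rescaled minimal point within bounded distance of the cone $K$. Proper minimality turns this into a bound on the displacement. The argument also gives Shi's equality under Tanino's hypotheses, and a linear version of it gives the multiplier formula under the hypotheses of Theorem 4.1.

We have not treated the reverse inclusion $DW(u)\subset\operatorname{Min}_PDY(u)$. Additional conditions under which it holds are given in Ref. 2.
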